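# A Short Convergence Proof for Bilevel Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu (2023) introduced bilevel performative prediction, in which the data at each level react to the decision at the other level. The main theorem of that paper states that bilevel stochastic gradient descent (Bi-SGD) converges to the stable point almost surely, with mean squared error $\mathcal O(1/r)$ after $r$ iterations. In this work, we derive the theorem from a single descent inequality. We measure the lower-level error by the distance to the graph of the lower-level solution map, and we keep the nearest point of the graph fixed during each step. One step of Bi-SGD is then analyzed by expanding three squares. The proof is self-contained, does not differentiate the performative solution map, and needs no auxiliary recursion. It also raises the admissible sensitivity threshold from less than $1/4$ to the sharp value $1$.

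## 1. Introduction

The subject of this paper is the bilevel performative prediction (PP) problem of Lu (2023):

$$\min_x\ F(x)\triangleq\mathbb E_{Z\sim\mathcal D_x(y^*(x))}f(x,y^*(x);Z)\quad\text{s.t.}\quad y^*(x)=\arg\min_y\mathbb E_{Z\sim\mathcal D_y(x)}\ell(x,y;Z).\tag{1}$$

The upper-level (UL) variable $x$ and the lower-level (LL) variable $y$ range over Euclidean spaces. The maps $\mathcal D_x,\mathcal D_y$ describe how the data respond to them.

**Motivation of This Work.** Theorem 2 of Lu (2023) says that a single-loop stochastic method finds the stable point of (1) at the rate of ordinary strongly convex SGD. Its proof takes four Lipschitz lemmas, two descent lemmas, and more than a hundred numbered displays. We look for a proof that stays close to the usual analysis of SGD.

**Major Challenges.** The LL iterate $y_r$ follows a target $y^*(x_r)$, which the UL noise moves by order $1/r$ per step. The desired rate requires this noise to cancel to first order. A zero-mean perturbation need not remain zero-mean after passing through $y^*$, and the standard remedy is to linearize $y^*$.

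Lu's proof does this in its equations (119) and (127), the second of which needs $\nabla y^*$ to be Lipschitz. However, the assumptions do not even make $y^*$ differentiable (Example 1). Existing ways around nondifferentiability in coupled iterations build and analyze additional stochastic sequences.

**Main Contributions of This Work.** With $x_{\rm S}$ the stable point and $M$ a constant, we use the Lyapunov function

$$V(x,y)\triangleq\|x-x_{\rm S}\|^2+\min_u\big\{M^2\|x-u\|^2+\|y-y^*(u)\|^2\big\}.\tag{2}$$

The minimizer $u$ for the current iterate remains a candidate for the next one. Hence the new noise enters only a quadratic function and never passes through $y^*$. This has three consequences.

- **One descent lemma.** A single inequality (Lemma 3) yields the mean-square rate, almost sure convergence, and the linear rate with exact gradients.
- **No extra smoothness.** Lipschitz continuity of $y^*$ suffices, which closes the gap noted above.
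- **A sharp sensitivity condition.** Lu's sensitivity measure only has to be below $1$.

## 2. Background and Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced stable points and sensitivity. Mendler-Dünner et al. (2020) and Drusvyatskiy & Xiao (2020) analyze SGD by treating the distribution shift as a perturbation of a static problem. Appendix B uses this same argument. Lu (2023) supplies the bilevel model, the algorithm, and the sensitivity constants, and Qian et al. (2026) give a federated extension. Appendix A rederives in condensed form the Lipschitz estimates of Ghadimi & Wang (2018) and Lu (2023).

**Coupled Stochastic Approximation.** Shen & Chen (2022) obtain the rate $\mathcal O(1/r)$ when $y^*$ has a Lipschitz derivative. Huang et al. (2024) drop that hypothesis by comparing with an auxiliary LL sequence. They fix the horizon in advance and lose logarithmic factors.

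The closest result, and the simplest earlier route to the rate that we know, is Theorem 1 of Chandak (2025). It gives $\mathcal O(1/r)$ for Lipschitz $y^*$ and unbiased noise. Its proof constructs an averaged noise process, bounds its variance, and rewrites the algorithm in denoised iterates. It then derives and solves two coupled recursions and transfers the bound back. Lemma 3 replaces this construction by one inequality for the original iterates, which also covers bias and almost sure convergence.

*Table 1. The single-timescale, strongly monotone theorem of each work.*

| Analysis | Uses $\nabla y^*$ | Auxiliary recursions | Bias allowed | Rate | Almost sure convergence |
|---|---|---|---|---|---|
| Shen & Chen (2022) | yes | none | yes | $\mathcal O(1/r)$ | yes |
| Lu (2023) | yes | none | yes | $\mathcal O(1/r)$ | yes |
| Huang et al. (2024) | no | comparison iterates | no | $\tilde{\mathcal O}(1/r)$ | not stated |
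| Chandak (2025) | no | averaged noise, denoised iterates | no | $\mathcal O(1/r)$ | not stated |
| This work | no | none | yes | $\mathcal O(1/r)$ | yes |

**Envelopes as Lyapunov Functions.** The minimum in (2) is a Moreau envelope, in $x$, of the squared tracking error. Reusing the old minimizer to bound an envelope at the new iterate is a device of Davis & Drusvyatskiy (2019). Envelopes also serve as Lyapunov functions for contractions in arbitrary norms (Chen et al., 2020) and for systems with nonsmooth Lyapunov functions (Nguyen & Maguluri, 2023). For coupled sequences, Chandak et al. (2025) smooth the norm but keep the moving target, and obtain $\mathcal O(r^{-2/3})$ when both levels are noisy. Our contribution is to take the envelope in the argument of $y^*$. No result about envelopes is needed.

## 3. Bilevel Performative Stability

We let $p$ and $q$ denote the decisions that generate the data, and set

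$$\ell_p(x,y)\triangleq\mathbb E_{Z\sim\mathcal D_y(p)}\ell(x,y;Z),\qquad f_q(x,y)\triangleq\mathbb E_{Z\sim\mathcal D_x(q)}f(x,y;Z).$$

Derivatives never act on $p$ or $q$. As in Lu (2023), they commute with these expectations. Let $y^*(x,p)\triangleq\arg\min_y\ell_p(x,y)$, so that $y^*(x)=y^*(x,x)$. The UL risk with both distributions frozen at the deployment $p$ is

$$F_p(x)\triangleq f_{y^*(p)}(x,y^*(x,p)).$$

Define the hypergradient expression

$$G(x,y;p,q)\triangleq\nabla_xf_q(x,y)-\nabla^2_{xy}\ell_p(x,y)\,[\nabla^2_{yy}\ell_p(x,y)]^{-1}\nabla_yf_q(x,y).$$

Under the assumptions below, the implicit function theorem at fixed $p$ gives

$$\nabla F_p(x)=G(x,y^*(x,p);p,y^*(p)).\tag{3}$$

Finally, put

$$h(x,y)\triangleq\nabla_y\ell_p(x,y)\big|_{p=x},\qquad v(x,y)\triangleq G(x,y;x,y),\qquad g(x)\triangleq v(x,y^*(x)).$$

In Lu's notation, $v$ is $\overline\nabla_xf$ and $g$ is $\nabla_xF$.

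**Definition 1.** *A point $x_{\rm S}$ is bilevel performatively stable (BPS) if $g(x_{\rm S})=0$.*

By (3), when $F_{x_{\rm S}}$ is convex this says that $x_{\rm S}$ solves the bilevel problem whose data it generates.

*Remark 1.* This equation is the property of $x_{\rm S}$ used in Lu's proof, just before its (142). Lu's printed Definition 2 lets the UL distribution vary during the minimization. That distribution must be held fixed for the theorem to be true (Example 3).

## 4. Existence of the BPS Point

### 4.1. Theoretical Assumptions

We keep Lu's numbering and constants. The conditions hold for all $x,y$ and all deployments $p,q$.

**Assumption 1.** *(Sensitivity) The maps $\mathcal D_x$ and $\mathcal D_y$ are respectively $\varepsilon_x$- and $\varepsilon_y$-Lipschitz in the Wasserstein-1 distance $\mathcal W_1$.*

**Assumption 2.** *(Strong convexity) Each $\ell_p(x,\cdot)$ is $\gamma_y$-strongly convex, and at least one of the following holds:*

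*(a) each $F_p$ is $\gamma_x$-strongly convex;*

*(b) $F(x)\ge F(x')+\langle g(x'),x-x'\rangle+\frac{\gamma_x}2\|x-x'\|^2$ for all $x,x'$.*

Form (b) is Lu's printed inequality with Lu's formula for $\nabla_xF$. Form (a) is the one applied in Lu's (142). We cover both.

**Assumption 3.** *(Smoothness in the data) In $(x,y)$, the loss $f$ is $C^1$ and the loss $\ell$ is $C^2$. Their derivatives are Lipschitz in $Z$ with the constants in Table 2.*

**Assumption 4.** *(Boundedness) $\|\nabla_yf_q\|\le C_f^y$ and $\|\nabla^2_{xy}\ell_p\|\le C_{\ell xy}$.*

**Assumption 5.** *(Smoothness in the decisions) The derivatives of $f_q$ and $\ell_p$ are Lipschitz in $x$ and $y$ with the constants in Table 2.*

*Table 2. Lipschitz constants.*

| Derivative | in $x$ | in $y$ | in $Z$ |
|---|---|---|---|
| $\nabla_xf$ | $L_f^x$ | $\bar L_f^x$ | $L_f^z$ |
| $\nabla_yf$ | $\bar L_f^y$ | $L_f^y$ | $L_f^z$ |
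| $\nabla^2_{xy}\ell$ | $L^x_{\ell xy}$ | $L^y_{\ell xy}$ | $L^z_{\ell xy}$ |
| $\nabla^2_{yy}\ell$ | $L^x_{\ell yy}$ | $L^y_{\ell yy}$ | $L^z_{\ell yy}$ |
| $\nabla_y\ell$ | $C_{\ell xy}$ (by A.4) | $L_\ell$ | $L_\ell^z$ |

### 4.2. Strong Monotonicity

Write $k\triangleq C_{\ell xy}/\gamma_y$, $k_\varepsilon\triangleq L_\ell^z\varepsilon_y/\gamma_y$, $K\triangleq k+k_\varepsilon$, and $m\triangleq C_f^y/\gamma_y$. Lemma 2 will show that the Lipschitz constants of $G$ in its four arguments are at most

$$\begin{aligned}\Lambda_x&\triangleq L_f^x+k\bar L_f^y+m(L^x_{\ell xy}+kL^x_{\ell yy}),&\qquad\Lambda_p&\triangleq m(L^z_{\ell xy}+kL^z_{\ell yy})\,\varepsilon_y,\\ \Lambda_y&\triangleq\bar L_f^x+kL_f^y+m(L^y_{\ell xy}+kL^y_{\ell yy}),&\Lambda_q&\triangleq(1+k)L_f^z\,\varepsilon_x.\end{aligned}$$

The sensitivity measure is

$$\rho\triangleq\frac{\Lambda_yk_\varepsilon+\Lambda_p+\Lambda_qK}{\gamma_x}=C_x\varepsilon_x+C_{xy}\varepsilon_x\varepsilon_y+C_y\varepsilon_y.\tag{4}$$

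The three terms on the right are $\Lambda_qk/\gamma_x$, $\Lambda_qk_\varepsilon/\gamma_x$, and $(\Lambda_yk_\varepsilon+\Lambda_p)/\gamma_x$. Thus $C_x,C_{xy},C_y$ are exactly the constants in Lu's (16) and (94). Lu's (10a) misprints the factor $L_\ell^z$ of $C_{xy}$ as $C_{\ell xy}$ (see Example 2). We also set

$$\mu\triangleq(1-\rho)\gamma_x,\qquad L\triangleq\max\{L_\ell,\ \Lambda_y+\Lambda_q,\ \Lambda_x+\Lambda_p+K(\Lambda_y+\Lambda_q)\}.$$

**Theorem 1.** *Under A.1–A.5 with $\rho<1$, the map $g$ is $L$-Lipschitz and*

$$\langle g(x)-g(x'),x-x'\rangle\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'.\tag{5}$$

*In particular $\mu\le L$, and there is exactly one BPS point.*

## 5. Bilevel Performative Prediction Algorithms

### 5.1. Bilevel Stochastic Gradient Descent (Bi-SGD)

From a square-integrable initial point $(x_1,y_1)$, and with deterministic positive step sizes, Bi-SGD iterates

$$x_{r+1}=x_r-\alpha_r\hat v_r,\qquad y_{r+1}=y_r-\beta_r\hat h_r.\tag{6}$$

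Here $\hat v_r$ and $\hat h_r$ are sampled estimates of $v(x_r,y_r)$ and $h(x_r,y_r)$. With exact values the method is called Bi-GD.

### 5.2. Theoretical Assumptions

Let $\mathcal F_r$ be generated by the first $r$ pairs of iterates.

**Assumption 6.** *(Gradient estimates) Given $\mathcal F_r$, the estimate $\hat h_r$ has mean $h(x_r,y_r)$ and variance at most $\sigma_\ell^2$. The estimate $\hat v_r$ has mean $v(x_r,y_r)+b_r$ and variance at most $\sigma_f^2$, where $\|b_r\|\le\delta_r$.*

### 5.3. Convergence Rates of Bi-SGD and Bi-GD

Put $M\triangleq4K$ and $\kappa\triangleq6(1+M)^2L^2/(\mu\gamma_y)$.

**Theorem 2.** *(Convergence of Bi-SGD) Let A.1–A.6 hold with $\rho<1$ and $\delta_r^2=\mathcal O(1/r)$. Choose $\alpha_r=\Theta(1/r)$ and $\beta_r=\Theta(1/r)$ with $\beta_r\ge\kappa\alpha_r$. Then*

$$x_r\to x_{\rm S}\quad\text{and}\quad y_r\to y^*(x_{\rm S})\quad\text{almost surely}.$$

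*If moreover $\liminf_r r\alpha_r>1/\mu$, then*

$$\mathbb E\|x_r-x_{\rm S}\|^2+\mathbb E\|y_r-y^*(x_{\rm S})\|^2=\mathcal O(1/r)\qquad\text{for all }r\ge1.$$

*Remark 2.* Lu's condition (15) reads $\rho\le L_F/(4(L_F+\gamma_x))$ for a smoothness constant $L_F$, so it forces $\rho<1/4$. Theorem 2 covers that whole range. Its threshold $1$ cannot be raised (Example 2).

*Remark 3.* The conditions on the bias and on the constants in $\Theta(1/r)$ are implicit in Lu's statement. Lu's proof bounds $\beta_r/\alpha_r$ from below in (158)–(160), takes $\delta_r^2<\alpha_r$ before (164), and needs $r\alpha_r$ large enough to reach (166). None of the three conditions can be omitted (Examples 3 and 4). We have not optimized $\kappa$.

**Corollary 1.** *(Convergence of Bi-GD) Let A.1–A.5 hold with $\rho<1$. For a sufficiently small constant step size $\alpha$ and $\beta=\kappa\alpha$, Bi-GD satisfies*

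$$V(x_{r+1},y_{r+1})\le(1-\mu\alpha/2)\,V(x_r,y_r).$$

*Hence it converges linearly to $(x_{\rm S},y^*(x_{\rm S}))$.*

The appendices contain the complete proofs.

## 6. Examples

These scalar examples explain the form of the statements and play no part in the proofs. Every distribution is a point mass, and gradients are exact unless stated otherwise.

**Example 1 (A nondifferentiable solution map).** Take $f=x^2/2$ and $\ell=(y-Z)^2/2$, with LL data $Z=\varepsilon_y|p|$. All assumptions hold with $\rho=0$, yet $y^*(x)=\varepsilon_y|x|$.

**Example 2 (Sharpness).** Take $f=(x-Z)^2/2$ with $Z=\varepsilon_xq$, and $\ell=(y-Z)^2/2$ with $Z=\varepsilon_yp$. Then $\rho=\varepsilon_x\varepsilon_y$ and $g(x)=(1-\rho)x$. At $\rho=1$, every pair $(x,\varepsilon_yx)$ is fixed by (6), so no point attracts all trajectories. The misprinted $C_{xy}$ would give $\rho=0$ here.

**Example 3 (The conventions).** Take $\ell=(y-x)^2/2$ and $f=x^2/2+Z$ with $Z=\varepsilon_xq$. Then $\rho=0$ and $x_{r+1}=(1-\alpha_r)x_r$, so $x_r$ tends to $0$, the zero of $g$.

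- Letting the UL distribution vary in the definition of stability would select $-\varepsilon_x$ instead.
- A constant bias $b$ moves the limit to $-b$.
- For $\alpha_r=a/r$ with $a<1/2$ and $x_1\ne0$, we get $x_r^2=\Theta(r^{-2a})$, which is slower than $1/r$.
- Ordinary strong convexity of $F$ cannot replace A.2. For $f=x^2/2+2\cos x+Z$ with $Z=-2\cos q$, we have $F=x^2/2$ and $\rho=0$, but $g(x)=x-2\sin x$ has three zeros.

**Example 4 (The step-size ratio).** Take $\ell=(y-x)^2/2$ and $f=x^2/2+3\sin x\sin(y-x)$, so that $F=x^2/2$ and $\rho=0$. The Jacobian of $-(v,h)$ at the origin has trace $1$ and determinant $1$. Both eigenvalues have positive real part, so the stable point repels the iterates when $\beta_r=\alpha_r$.

## 7. Concluding Remarks

The difficulty in analyzing Bi-SGD comes from comparing $y_r$ with a target that moves with the UL noise. Comparing $(x_r,y_r)$ with the nearest point on the graph of $y^*$ removes it. The descent lemma uses only Lipschitz bounds and monotonicity inequalities, so it applies to other coupled iterations that satisfy them.

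## A. Preliminaries

If a vector- or matrix-valued map $\phi$ is $\lambda$-Lipschitz, then $\|\mathbb E\phi(Z)-\mathbb E\phi(Z')\|\le\lambda\,\mathbb E\|Z-Z'\|$ for every coupling of $Z$ and $Z'$. Taking the infimum gives the bound $\lambda\mathcal W_1$. By A.1, the last column of Table 2 therefore gives Lipschitz constants in $q$ after multiplication by $\varepsilon_x$ (for $f$), and in $p$ after multiplication by $\varepsilon_y$ (for $\ell$).

**Lemma 1.** *For all $x,x',p,p',y$, with $s\triangleq\|y-y^*(x',p')\|$,*

$$\langle\nabla_y\ell_p(x,y),\,y-y^*(x',p')\rangle\ge\gamma_y\,s\,\big(s-k\|x-x'\|-k_\varepsilon\|p-p'\|\big).\tag{7}$$

*Consequently $\|y^*(x,p)-y^*(x',p')\|\le k\|x-x'\|+k_\varepsilon\|p-p'\|$, and $x\mapsto y^*(x)$ is $K$-Lipschitz.*

*Proof.* Let $y'=y^*(x',p')$. Strong convexity bounds the left side of (7) from below by $\gamma_ys^2-s\|\nabla_y\ell_p(x,y')\|$. Since $\nabla_y\ell_{p'}(x',y')=0$,

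$$\|\nabla_y\ell_p(x,y')\|\le C_{\ell xy}\|x-x'\|+L_\ell^z\varepsilon_y\|p-p'\|.$$

This proves (7). For the consequence, take $y=y^*(x,p)$, where the left side vanishes. □

**Lemma 2.** *The map $G$ is Lipschitz in $x,y,p,q$ with constants $\Lambda_x,\Lambda_y,\Lambda_p,\Lambda_q$, respectively.*

*Proof.* Write $G=a-JH^{-1}w$, where $a,w,J,H$ are the expected derivatives in the first four rows of Table 2. With primes denoting values at a second point,

$$JH^{-1}w-J'H'^{-1}w'=(J-J')H^{-1}w+J'H'^{-1}\big[(H'-H)H^{-1}w+(w-w')\big].$$

By A.2 and A.4, $\|H^{-1}w\|\le m$ and $\|J'H'^{-1}\|\le k$. Hence

$$\|G-G'\|\le\|a-a'\|+k\|w-w'\|+m\big(\|J-J'\|+k\|H-H'\|\big).$$

Vary one argument at a time and insert the constants from Table 2. □

## B. Strong Monotonicity (Proof of Theorem 1)

*Proof.* By Lemma 2, $v$ is $(\Lambda_x+\Lambda_p)$-Lipschitz in $x$ and $(\Lambda_y+\Lambda_q)$-Lipschitz in $y$. Since $y^*$ is $K$-Lipschitz, $g$ is $L$-Lipschitz.

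Under A.2(b), adding the inequality to its copy with $x,x'$ exchanged gives (5), because $\gamma_x\ge\mu$. Under A.2(a), we have $g(x')=\nabla F_{x'}(x')$, so

$$\langle\nabla F_{x'}(x)-g(x'),x-x'\rangle\ge\gamma_x\|x-x'\|^2.$$

Moreover, (3) and Lemmas 1 and 2 give

$$\|g(x)-\nabla F_{x'}(x)\|\le(\Lambda_yk_\varepsilon+\Lambda_p+\Lambda_qK)\|x-x'\|=\rho\gamma_x\|x-x'\|.$$

These two bounds imply (5).

Finally, $x\mapsto x-(\mu/L^2)g(x)$ has squared Lipschitz constant at most $1-\mu^2/L^2<1$. Its unique fixed point is the unique zero of $g$. □

## C. Convergence Rate of Bi-SGD (Proof of Theorem 2)

For a point $(x,y)$, write $d\triangleq\|x-x_{\rm S}\|$ and $e\triangleq\|y-y^*(x)\|$, and abbreviate $v=v(x,y)$, $h=h(x,y)$, $V=V(x,y)$. We have $\|v-g(x)\|\le Le$ and $h(x,y^*(x))=0$. Together with Theorem 1 and A.5, these give

$$\langle v,x-x_{\rm S}\rangle\ge\mu d^2-Lde,\qquad\|v\|\le L(d+e),\qquad\|h\|\le Le.\tag{8}$$

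### C.1. Descent Lemma

Let $u$ attain the minimum in (2). It exists because the objective is continuous and coercive in $u$, or constant if $K=0$. Put $s\triangleq\|y-y^*(u)\|$. Comparison with the candidate $x$ gives $M^2\|x-u\|^2+s^2\le e^2$. Since $M=4K$,

$$M\|x-u\|\le e,\qquad K\|x-u\|\le\tfrac14e,\qquad s\ge e-K\|x-u\|\ge\tfrac34e.\tag{9}$$

In particular,

$$V\le d^2+e^2\le2V.\tag{10}$$

**Lemma 3.** *Fix $(x,y)$. Let $\hat v,\hat h$ be random vectors with means $v+b$ and $h$, where $\|b\|\le\delta$, and with variances summing to at most $\sigma^2$. If $\beta\ge\kappa\alpha>0$, then*

$$\mathbb EV(x-\alpha\hat v,\,y-\beta\hat h)\le(1-\mu\alpha)V+C\alpha\delta^2+C(\alpha^2+\beta^2)(V+\delta^2+\sigma^2),\tag{11}$$

*where $C$ depends only on $K,L,\mu$.*

*Proof.* Use the same $u$ as a candidate at the new point:

$$V(x-\alpha\hat v,y-\beta\hat h)\le\|x-x_{\rm S}-\alpha\hat v\|^2+M^2\|x-u-\alpha\hat v\|^2+\|y-y^*(u)-\beta\hat h\|^2.$$

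The right side has expectation $V+T_1+T_2$, where

$$\begin{aligned}T_1&=-2\alpha\langle v+b,x-x_{\rm S}\rangle-2\alpha M^2\langle v+b,x-u\rangle-2\beta\langle h,y-y^*(u)\rangle,\\ T_2&=(1+M^2)\alpha^2\,\mathbb E\|\hat v\|^2+\beta^2\,\mathbb E\|\hat h\|^2.\end{aligned}$$

By (8), $\mathbb E\|\hat v\|^2+\mathbb E\|\hat h\|^2\le(Ld+Le+\delta)^2+L^2e^2+\sigma^2$. So by (10), $T_2$ is at most the last term of (11).

We bound the first two inner products in $T_1$ by (8) and (9). For the third we use (9) and (7) with $p=x$ and $x'=p'=u$:

$$\begin{aligned}\langle v+b,x-x_{\rm S}\rangle&\ge\mu d^2-Lde-\delta d,\\ M^2\langle v+b,x-u\rangle&\ge-Me\,(Ld+Le+\delta),\\ \langle h,y-y^*(u)\rangle&\ge\gamma_y\,s\,(s-\tfrac14e)\ge\tfrac38\gamma_ye^2.\end{aligned}$$

Put $A\triangleq(1+M)L$, so that $\gamma_y\beta\ge6A^2\alpha/\mu$. Then

$$\frac{T_1}{\alpha}\le-2\mu d^2+2Ade+2\delta(d+Me)+\Big(2ML-\frac{9A^2}{2\mu}\Big)e^2.$$

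Young's inequality gives

$$2Ade\le\frac\mu2d^2+\frac{2A^2}\mu e^2,\qquad2\delta(d+Me)\le\frac\mu2(d^2+e^2)+\frac{2(1+M^2)}\mu\delta^2.$$

Since $\mu\le L\le A$, we also have $2ML+\frac32\mu\le2A\le2A^2/\mu$. Therefore

$$\frac{T_1}{\alpha}\le-\mu(d^2+e^2)+\frac{2(1+M^2)}\mu\delta^2.$$

As $d^2+e^2\ge V$, this proves (11). □

### C.2. Convergence of the Whole Sequence

*Proof of Theorem 2.* Let $V_r\triangleq V(x_r,y_r)$. The function $V$ is Borel, being an infimum of continuous functions. From $\|y-y^*(x_{\rm S})\|\le e+Kd$ and (10),

$$\|x_r-x_{\rm S}\|^2+\|y_r-y^*(x_{\rm S})\|^2\le2(2+K^2)V_r.\tag{12}$$

It thus suffices to prove both claims for $V_r$.

Apply Lemma 3 to the conditional law of $(\hat v_r,\hat h_r)$ given $\mathcal F_r$, with $\sigma^2=\sigma_f^2+\sigma_\ell^2$. By induction, every $\mathbb EV_r$ is finite. Fix $0<c<\mu\liminf_rr\alpha_r$. Both $\alpha_r^2+\beta_r^2$ and $\alpha_r\delta_r^2$ are $\mathcal O(r^{-2})$, so there are constants $B$ and $r_0\ge\max\{2,c\}$ with

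$$\mathbb E[V_{r+1}\mid\mathcal F_r]\le\Big(1-\frac cr\Big)V_r+\frac B{r^2}\qquad(r\ge r_0).\tag{13}$$

*Almost sure convergence.* By (13), $V_r+B/(r-1)$ is a nonnegative supermartingale for $r\ge r_0$, so $V_r$ converges almost surely. Taking expectations in (13) and summing gives $\sum_r\mathbb EV_r/r<\infty$. Hence $\sum_rV_r/r<\infty$ almost surely, and the limit is $0$.

*Rate.* If $\liminf_rr\alpha_r>1/\mu$, choose $c>1$ and set $D\triangleq\max\{r_0\mathbb EV_{r_0},\,B/(c-1)\}$. The bound $\mathbb EV_r\le D/r$ holds at $r_0$. If it holds at some $r\ge r_0$, then

$$\mathbb EV_{r+1}\le\frac Dr-\frac{cD-B}{r^2}\le\frac Dr-\frac D{r^2}\le\frac D{r+1}.$$

Enlarging $D$ covers the finitely many $r<r_0$. □

*Remark 4.* Lemma 3 concerns one point at a time, so $\sigma^2$ may depend on that point. Variances of order $1+\|x_r\|^2+\|y_r\|^2$, as allowed by Chandak (2025), are $\mathcal O(1+V_r)$ by (12). They lead to (13) in the same way.

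### C.3. Proof of Corollary 1

*Proof.* Set $\delta=\sigma=0$ and $\beta=\kappa\alpha$ in (11), and take $\alpha\le\mu/(2C(1+\kappa^2))$. This gives the contraction of $V$, and (12) gives linear convergence of the iterates. □
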